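# ITERATED LOGARITHMS IN THE BAYES RISK OF BANDITS WITH FINITELY MANY STATES OF NATURE

Claude

*Autonomous unpublished manuscript*

A bandit with $k$ dependent arms, finitely many states of nature and horizon $N$ is considered. Under two regularity conditions on a sequence of linear programs, the Bayes risk is

$$C_1\log N+C_2\log\log N+C_3\log\log\log N+\cdots+O(1),$$

with at most $k-1$ terms whose coefficients are computed from the programs. All $k-1$ terms can occur, and one procedure, which does not use the prior, attains the expansion in every state. The conditions hold for almost every exponential family model with a given pattern of coincidences among the states. When the first condition holds, the second is also necessary. For arms whose parameters come from a common finite list, the risk is found to $o(1)$ under a nonarithmetic assumption.

*Key words and phrases.* Structured bandits, sequential design, linear programming, ladder variables.

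## 1. Introduction and main results.

One of $k\ge2$ arms must be used at each of $N$ stages. The state of nature $\theta$ lies in a finite set $\Theta$. Given $\theta$ and the past, arm $e$ yields an observation with law $P_{\theta e}$ and has expected reward $\mu(\theta,e)$. States $\theta$ and $\eta$ *agree* on a set of arms if $P_{\theta e}=P_{\eta e}$ for each arm in the set.

We assume throughout that states which agree on an arm give it the same expected reward, that distinct states disagree on some arm, and that each state has a unique best arm $\delta(\theta)$. The laws of each arm are mutually absolutely continuous, and the log likelihood ratios

$$X_e(\eta)=\log (dP_{\theta e}/dP_{\eta e})$$

have finite fourth moments under $\theta$. Their means are the information numbers $I_e(\eta)$. We regard $X_e$ and $I_e$ as vectors indexed by $\eta$ and suppress their dependence on $\theta$.

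A use of $e$ costs $c(\theta,e)=\mu(\theta,\delta(\theta))-\mu(\theta,e)$. If $N_e$ counts the uses of $e$, the risk of a procedure is $R_N(\theta)=\sum_e c(\theta,e)E_\theta N_e$. For a prior $\xi$, always assumed positive on $\Theta$, the Bayes risk $\rho_N$ is the minimum of $\sum_\theta\xi_\theta R_N(\theta)$.

With two states and two informative arms the risk stays bounded, and Keener (1985), extending Feldman (1962), found the optimal procedure for an infinite horizon. He suggested that more general bandits with an indifference zone might admit an asymptotic analysis like Lorden's for sequential tests. For a general finite $\Theta$ the optimal coefficient of $\log N$ is known from Agrawal, Teneketzis and Anantharam (1989) and Graves and Lai (1997). Our main result gives, under the conditions below, all the remaining unbounded terms.

Let $L_0=N$ and $L_{r+1}=\log L_r$. We define numbers $C_r(\theta)$ and sets of arms $F_r(\theta)$ recursively, for all states at once, starting from

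$$C_0(\theta)=-\mu(\theta,\delta(\theta)),\qquad F_0(\theta)=\{\delta(\theta)\}.$$

For $r\ge1$, call $\eta$ a *rival of order $r$* of $\theta$ if it agrees with $\theta$ on $F_{r-1}(\theta)$ and $r-1$ is the first index $q$ with $C_q(\eta)\ne C_q(\theta)$. Let $A_r(\theta)$ be the set of these rivals. The *$r$th program* of $\theta$ has variables $n_e\ge0$, $e\ne\delta(\theta)$:

$$\text{minimize }\sum_e c(\theta,e)n_e\quad\text{subject to}\quad \sum_e n_eI_e(\eta)\ge L_q\quad(\eta\in A_q(\theta),\ 1\le q\le r).\tag{1}$$

Our first condition is the following.

**(U)** Each of these programs has a unique solution for large $N$.

For large $N$ the value of (1) is that of the preceding program (zero if $r=1$) plus a constant multiple of $L_r$. This constant is $C_r(\theta)$. The set $F_r(\theta)$ consists of $\delta(\theta)$ and the arms with $n_e>0$. Let $J_r(\theta)$ be the set of rivals whose constraints hold with equality. Section 2 shows that these sets do not depend on large $N$ and that there are no rivals of order $k$ or more. Put

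$$b_N(\theta)=\sum_{r=1}^{k-1}C_r(\theta)L_r .$$

The second condition says that random fluctuations in the binding constraints can be offset by adjusting the sample sizes of arms already in use.

**(S)** For all $\theta$, $r$ and $e\in F_r(\theta)$, the restriction of $X_e$ to $J_r(\theta)$ lies almost surely in the span of the restrictions of the $I_f$, $f\in F_r(\theta)$.

This is automatic for a program with as many binding constraints as nonzero $n_e$.

**THEOREM 1.** *Assume* (U).

(i) *If* (S) *holds, then for any prior the Bayes procedures satisfy*

$$R_N(\theta)=b_N(\theta)+O(1)\quad\text{for every }\theta,\tag{2}$$

*and so $\rho_N=\sum_\theta\xi_\theta b_N(\theta)+O(1)$. There is also an explicit procedure, depending on $N$ but not on the prior, which satisfies* (2).

(ii) *If* (S) *fails, and $h$ is the least $r$ at which it fails for some state, then*

$$\liminf_{N\to\infty}\ L_h^{-1/2}\Big(\rho_N-\sum_\theta\xi_\theta b_N(\theta)\Big)>0 .$$

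The recursion has a simple meaning. A rival of order 1 looks like $\theta$ on the best arm but has a better arm. Overlooking it costs a multiple of $N$, so evidence of size $\log N$ is collected against it. A rival of order 2 also looks like $\theta$ on the arms used to collect that evidence, but under it the evidence could be had more cheaply. Overlooking it costs a multiple of $\log N$, which calls for evidence of size $\log\log N$, and so on.

For an example, take normal arms $0,\dots,k-1$ with variance $9/2$ and rewards equal to the means. Under $\theta_0$, arm 0 has mean 0 and arm $e\ge1$ has mean $-2^e$. State $\theta_j$, $1\le j<k$, differs only in that the mean of arm $j$ is raised by 3. All nonzero information numbers equal 1, and $\theta_1$ has no rivals. By induction, $\theta_r$ is the only rival of order $r$ of $\theta_0$ and of each $\theta_j$ with $j>r$. Indeed, the $r$th program of such a $\theta_j$ amounts to minimizing

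$$(2^j-3)t+\sum_{q=1}^r2^q(L_q-t)^+$$

over the allocation $t\ge0$ to arm $j$. The unique minimum is at $t=0$ if $r<j-1$ and at $t=L_r$ if $r=j-1$. Each program has as many binding constraints as nonzero allocations. Hence the Bayes procedures for any prior have

$$R_N(\theta_0)=2\log N+4\log\log N+\cdots+2^{k-1}L_{k-1}+O(1).$$

Rivals arise only when states agree on some arms, so we ask how restrictive the conditions are when these coincidences are prescribed. A *pattern* assigns to each arm a partition of $\Theta$, in such a way that any two states are separated by some arm.

**THEOREM 2.** *Fix a pattern and a nondegenerate exponential family with densities $e^{tx-\psi(t)}$, $t$ in an open interval, and let rewards be the means. Assign a separate parameter to each block of each arm's partition. For Lebesgue almost every assignment, the standing assumptions,* (U) *and* (S) *all hold.*

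We can also identify the constant term for the classical bandit with finitely many parameter values. Take $t_1<\dots<t_m$ in such a family, and let $\Theta$ consist of the vectors in $\{t_1,\dots,t_m\}^k$ with a unique largest coordinate. The prior need not have product form. Let $\Theta^*$ be the set of states whose largest coordinate is $t_m$, and let

$$B=\inf\sum_{\theta\in\Theta^*}\xi_\theta R_\infty(\theta),$$

the infimum being over procedures with an infinite horizon. This is an undiscounted problem of the kind Keener considered.

For $\theta\notin\Theta^*$ and $e\ne\delta(\theta)$, obtain $\eta=\eta(\theta,e)$ by raising $\theta_e$ to the least listed value above $\max_f\theta_f$. Write $c=c(\theta,e)$, $w=c(\eta,\delta(\theta))$ and $I=I_e(\eta)$. Let $V_n$ be the random walk with steps $X_e(\eta)$, let $U$ be its first strict ascending ladder height, and put

$$W=\exp\Big(-\sum_{n\ge1}\frac{P_\theta(V_n\le0)+P_\eta(V_n>0)}n\Big),\qquad \chi=\frac{E_\theta U^2}{2E_\theta U}.$$

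Here $W$ is the number of Lorden (1977) which measures the worth of an experiment in Keener's rule.

**THEOREM 3.** *In this model suppose that all these random walks are nonarithmetic. Then $B<\infty$ and*

$$\rho_N=B+\sum_{\theta\notin\Theta^*}\xi_\theta\sum_{e\ne\delta(\theta)}\frac cI\Big\{\log\frac{N\,\xi_\eta\, w\,W}{\xi_\theta\, c}+\chi+1\Big\}+o(1).$$

We do not prove that the remainder in Theorem 1 converges in general, and we do not treat models in which (U) fails.

Among earlier work, the first program in (1) is that of Agrawal, Teneketzis and Anantharam (1989), and our change of measure descends from Lai and Robbins (1985). Presman and Sonin (1990) study bounded and logarithmic risks with finitely many hypotheses. The closest precedent for the second program is due to Jun and Zhang (2020). They attain the logarithmic term up to a constant factor, and identify conflicting allocations among states with the same best arm as a source of $\log\log N$ terms. A negative $\log\log N$ term, of different origin, is discussed by Garivier, Ménard and Stoltz (2019).

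Steering a vector of log likelihood ratios into a corner with bounded waste is an idea from the sequential design of tests; see Keener (1984) and Lalley and Lorden (1986). Square root terms caused by ties appear in the multihypothesis tests of Dragalin, Tartakovsky and Veeravalli (2000).

## 2. Proofs.

Throughout, $N$ is large, $|\cdot|$ is the maximum norm, and $K$ denotes positive constants which depend neither on $N$ nor on the procedure. The observations on each arm are read from that arm's own i.i.d. sequence.

For fixed $\theta$, let $S_e(m)$ be the sum of the first $m$ copies of $X_e$, let $M_e(m)=S_e(m)-mI_e$, and let $S=\sum_eS_e(N_e)$. For an event $G$ determined when sampling stops, $P_\eta(G)=E_\theta[e^{-S(\eta)};G]$. For every $\gamma>0$ the variable

$$Z_\gamma=\sum_e\sup_{m\ge0}\big(|M_e(m)|-\gamma m\big)$$

has finite mean under $\theta$. This holds because the maximum of a random walk with negative drift and finite variance is integrable (Kiefer and Wolfowitz, 1956).

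***The programs.*** Program (1) is feasible, since a rival agrees with $\theta$ on $\delta(\theta)$ and so disagrees on another arm. Introduce a slack variable for each constraint. The coordinates of a basic solution are linear forms in $L_1,\dots,L_r$, and such a form eventually has the sign of its first nonzero coefficient. Hence one dual feasible basis is optimal for all large $N$.

Deleting the terms in $L_r$ preserves eventual nonnegativity. It therefore gives an optimal solution of the program with $L_r$ replaced by 0, which is the preceding program. This justifies the definitions of $C_r$, $F_r$ and $J_r$. With (U), it also shows that

$$F_{r-1}\subset F_r,\qquad J_r\subset J_{r-1}\cup A_r .$$

Each nonzero variable, arm or slack, is asymptotic to a positive multiple of some $L_q$. Call $q$ its *level*; it is the same in all later programs. Give $\delta(\theta)$ level 0. The columns of the nonzero variables belong to a basis, so they are linearly independent. In particular the $I_e$, $e\in F_r\setminus F_0$, are linearly independent on $J_r$.

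By the strict complementarity theorem of Goldman and Tucker (1956) and (U), there is a dual solution $\lambda\ge0$ such that

$$\lambda_\eta>0\iff\eta\in J_r,\qquad \bar c_e:=c(\theta,e)-\lambda\cdot I_e\ge0,\qquad \bar c_e>0\iff e\notin F_r.\tag{3}$$

By complementary slackness the same $\lambda$ serves for all large $N$. If $s$ is the vector of right sides in (1), the value of the program is $\lambda\cdot s$.

**LEMMA 1.** *Let $\eta$ agree with $\theta$ on $F_r(\theta)$, with $C_q(\eta)=C_q(\theta)$ for $q<r$. Then the two states have the same sets $F_q$ for $q<r$, the same sets $A_q$ for $q\le r$, and $C_r(\eta)\le C_r(\theta)$. If equality holds, then $F_r(\eta)=F_r(\theta)$. If not, then their best arms differ when $r=0$, and when $r\ge1$ their $r$th programs give some arm outside $F_{r-1}$ different multiples of $L_r$.*

PROOF. For $r=0$ this follows from $\mu(\eta,\delta(\theta))=\mu(\theta,\delta(\theta))$ and the uniqueness of best arms.

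For $r\ge1$, induction gives the same $F_q$ for $q<r$, and hence the same $A_q$ for $q\le r$. The two $r$th programs then have the same right sides, and the same columns and costs on $F_r(\theta)$. So the solution for $\theta$ is feasible for $\eta$ at equal cost. This gives the inequality, and (U) settles the case of equality.

If the two solutions coincide outside $F_{r-1}$, the solution for $\eta$ is supported in $F_r(\theta)$. It is then feasible for $\theta$ at equal cost, which forces equality. □

If $A_r(\theta)$ is nonempty, each of its members disagrees with $\theta$ on an arm of level $r$, by feasibility. If it is empty, then $C_r(\theta)=0$. In that case every $\eta$ as in Lemma 1 also has $C_r(\eta)=0$, so $A_{r+1}(\theta)$ is empty too. Thus the orders of the rivals of $\theta$ are $1,\dots,d$ for some $0\le d\le k-1$.

***The lower bound.*** Fix $1\le h\le k$ and suppose that (S) holds for all programs with $r<h$. For an arbitrary procedure put

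$$D_\theta=R_N(\theta)-\sum_{r=1}^hC_r(\theta)L_r,\qquad D=\max(1,\max_\theta D_\theta).$$

For a given $\theta$, let $n$, $s$, $\lambda$ and $J$ refer to its $h$th program. Let $y=s-S$ at time $N$, a vector indexed by the rivals of order at most $h$. Define

$$Y=\sum_{e\notin F_h}N_e+\sum_{\eta\in J}y_\eta^-+\sum_\eta y_\eta^+,\qquad \Delta_q=\sum_{e\notin F_{q-1}}|N_e-n_e|,$$

and the events

$$G_0(\theta)=\{N_{\delta(\theta)}>N/2\},\qquad G_q(\theta)=\{\Delta_q\le\varepsilon L_q\}\quad(1\le q\le h).$$

**LEMMA 2.** *For each sufficiently small $\varepsilon>0$, uniformly over procedures,*

$$E_\theta Y\le KD,\qquad P_\theta(G_q(\theta)^c)\le KD/L_q,\qquad D_\theta\ge-K(1+\log D)-o(1)D .$$

PROOF. Wald's identity gives $D_\theta=E_\theta[\sum_e\bar c_eN_e-\lambda\cdot y]$. By (3),

$$E_\theta Y\le K\Big(D+\sum_\eta E_\theta y_\eta^+\Big),\qquad D_\theta\ge-K\sum_\eta E_\theta y_\eta^+.\tag{4}$$

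On $J$ we have

$$y=\sum_{e\ne\delta(\theta)}\{(n_e-N_e)I_e-M_e(N_e)\}.$$

For $1\le q\le h$, read this identity modulo the span of the $I_e$, $e\in F_{q-1}$. The terms with $e\in F_{q-1}$ disappear, by (S) for program $q-1$ and because $X_e$ vanishes at rivals of order $q$ or more. The $I_e$ with $e\in F_h\setminus F_{q-1}$ remain linearly independent. Since $n_e=O(L_q)$ outside $F_{q-1}$,

$$\Delta_q\le K\Big(Y+\sum_{e\notin F_{q-1}}|M_e(N_e)|\Big)\le K\{Y+Z_\gamma+\gamma(\Delta_q+L_q)\},$$

with $K$ independent of $\gamma$. Taking $\gamma$ small gives $\Delta_q\le K(Y+Z_\gamma)+\varepsilon L_q/2$. Also $N-N_{\delta(\theta)}\le\Delta_1+KL_1$. Markov's inequality now yields

$$P_\theta(G_q(\theta)^c)\le K(1+E_\theta Y)/L_q,\qquad 0\le q\le h.\tag{5}$$

Order the states lexicographically by $(C_0,C_1,\dots)$. By Lemma 1 the rivals of $\theta$ strictly precede it, so by induction we may assume the lemma for them. Let $\eta\in A_q(\theta)$. Lemma 1 also shows that $G=G_{q-1}(\theta)$ is disjoint from $G_{q-1}(\eta)$ when $\varepsilon$ is small. Therefore

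$$E_\theta[e^{y_\eta};G]=L_{q-1}P_\eta(G)\le KD .$$

By Jensen's inequality, $E_\theta[y_\eta^+;G]\le\log(1+KD)$. Off $G$, use $y_\eta^+\le L_q+e^{-S(\eta)}$ and (5). Together these give

$$E_\theta y_\eta^+\le\log(1+KD)+1+K\,\frac{L_q}{L_{q-1}}\,(1+E_\theta Y).$$

Since $E_\theta Y<\infty$ and $L_q/L_{q-1}\to0$, substitution in (4) gives the first and third assertions. The second then follows from (5). □

Either $D=1$ or some $D_\theta$ equals $D$. So the last assertion of the lemma implies

$$\sum_\theta\xi_\theta D_\theta\ge D/K-K.\tag{6}$$

***The procedure.*** Assume (S). We describe a *trial* of a state $\theta$. It uses fresh observations, to which $N_e$ and $S$ now refer, and it either is abandoned or ends in a commitment to $\delta(\theta)$.

Let $d$ be the highest order of a rival of $\theta$, and consider the last program of $\theta$. Let $g$ range over its nonzero variables, with values $n_g$ and columns $I_g$. The column of a slack is minus a unit vector. By (S), if $e$ has level $r$, then $X_e$, restricted to the rivals, is almost surely a combination of columns of level at most $r$. While only arms in $F_d$ are used, we can therefore write uniquely

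$$y:=s-S=\sum_gu_gI_g,\qquad u_g=n_g-N_g-\omega_g,\tag{7}$$

where $N_g=0$ for a slack. Under $\theta$, each $\omega_g$ is a martingale whose increments have bounded conditional fourth moments. It moves only when the arm used has level at least that of $g$.

Choose $0<\alpha\le1$ so that $n_e\ge2\alpha L_r$ for every arm of level $r\ge1$. Put $m_r=\lfloor\alpha L_r\rfloor$, and let $\Gamma$ be a large constant. The trial runs through phases $r=d,d-1,\dots,0$. Phase 0 consists of step (a) alone, and the other phases have three steps.

(a) *Screening.* Use the arms of $F_r$ in rounds until each has been used $m_r$ times in the trial. Screening rounds are numbered consecutively over the whole trial. Abandon after round $m$ if $S_e(m)(\eta)<mI_e(\eta)/2-\Gamma$ for some $e\in F_r$ and $\eta\in\Theta$.

(b) *Steering.* For arms of level $r$ put $p_e=n_e-m_r$. For $j=0,1,\dots$ in turn, let $\tau_j=2^{-j}L_r$, and let $\sigma_j$ be the current maximum of $|u_e-2^{-j}p_e|$ over these arms. If $\tau_j<2$ or $\sigma_j>\alpha\tau_j/2$, go to (c). Otherwise take a batch in which each arm of level $r$ is used $\lfloor u_e-2^{-j-1}p_e\rfloor$ times. These numbers lie between 0 and $K\tau_j$.

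(c) *Completion.* Use the arms of level $r$ in rounds until $y_\eta\le0$ for all $\eta\in A_r$. Abandon if $\lfloor L_r\rfloor$ rounds do not suffice.

If phase 0 is completed, commit to $\delta(\theta)$ forever. In state $\eta$, the cost of a trial is defined as the cost of its observations, plus a charge of $Nc(\eta,\delta(\theta))$ if it commits.

Let $T$ count the observations taken so far in the trial. Two bounds follow from the construction. Arms of level at least $r$ are used at most $KL_r$ times in all. Also $T\le K(1+m)$, where $m$ is the number of screening rounds passed.

**LEMMA 3.** *Condition on the history at the completion of phase $q$, where $1\le q\le d$, or at the start of the trial, in which case put $q=d+1$. Let $H$ be the value of $1+T+|S|$ at that time. Then, conditionally,*

$$E_\theta(\text{further cost})\le b_N(\theta)P_\theta(\text{commit})+KH.$$

*From the start, $P_\theta(\text{commit})\ge1/2$ if $\Gamma$ is large enough.*

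PROOF. All expectations are conditional, and a quantity belonging to a step which is not reached is taken to be zero. Let $Z$ denote a variable $Z_\gamma$, with $\gamma$ small, formed from observations not yet used.

At the conditioning time $|\omega_g|\le KH$ for all $g$, and $|u_e|\le KH$ for arms of level at least $q$. If $g$ has level $r$, the later change $\omega$ in $\omega_g$, up to any stopping time, involves at most $KL_r$ steps. So $E\omega^2\le KL_r$ and, by Rosenthal's inequality, $E\omega^4\le KL_r^2$. For a slack this gives

$$Eu_g^-\le KH+E(\omega-n_g)^+\le KH+E\omega^2/(4n_g)\le KH.\tag{8}$$

We show by downward induction on $1\le r<q$ that $E|u_e|\le KH$ at the end of phase $r$ for the arms of level $r$. These coordinates do not change afterwards.

In step (b), $\sigma_0$ is at most $KH$ plus a variable with fourth moment at most $K\tau_0^2$. For $j\ge1$, $\sigma_j$ comes only from rounding and from the last batch, so $E\sigma_j^4\le K\tau_j^2$. Hence

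$$E[\sigma_j;\sigma_j>\alpha\tau_j/2]\le K/\tau_j+KH1_{\{j=0\}}.$$

If (b) ends through a large $\sigma_j$, then $|u_e|\le K\sigma_j$. Otherwise it ends with $|u_e|\le K$. Summing over $j$ gives $E|u_e|\le KH$ at the end of (b).

For $\eta\in A_r$, arms of level below $r$ have $I_e(\eta)=0$. So (7), (8) and the induction hypothesis give $Ey_\eta^+\le KH$ at the start of (c). A round of (c) gives each such $S(\eta)$ a positive drift, so at most $K(1+\max_{A_r}y_\eta^++Z)$ rounds are needed. Their expected number is at most $KH$, and Wald's identity completes the induction. We also see that (c) is abandoned with probability at most $KH/L_r$, at a time when $T\le KL_r$.

Suppose that $m'$ screening rounds had been passed at the conditioning time and that the trial is abandoned at screening round $m$. For some $e$ and $\eta$ with $I_e(\eta)>0$, the last $m-m'$ increments of $S_e(\cdot)(\eta)$ then sum to less than half their expectation. Thus $m-m'\le KZ$. Combining the two kinds of abandonment,

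$$E[T;\text{abandon}]\le KH.\tag{9}$$

From the start, abandonment in screening requires $Z\ge\Gamma$, and abandonment in completion has probability $o(1)$. This proves the last assertion of the lemma.

Finally, $c(\theta,e)=\lambda\cdot I_e$ on $F_d$. So the expected further cost equals the expected further change in $\lambda\cdot S$. On commitment, (3) and (7) give

$$\lambda\cdot S=b_N(\theta)-\sum_{e\in F_d\setminus F_0}c(\theta,e)u_e.$$

On abandonment, $|S|\le K(H+T+Z)$. The bounds on $E|u_e|$ and (9) finish the proof. □

**LEMMA 4.** *In every state $\eta$, the expected cost of a trial of $\theta$ is at most $b_N(\eta)P_\eta(\text{commit})+K$.*

PROOF. If $\eta$ agrees with $\theta$ on $F_d$, it is not a rival, so $C_r(\eta)=C_r(\theta)$ for all $r$. The trial has the same law and cost in both states, and Lemma 3 applies.

Otherwise let $q$ be the least level of an arm $e$ on which the states disagree. Under $\eta$, screening round $m\le m_q$ is passed with probability at most $\exp(\Gamma-mI_e(\eta)/2)$, since a likelihood ratio has mean 1. Therefore $T$, the cost and $|S|$ all have bounded expectations at the end of phase $q$ or at earlier abandonment. Moreover, the probability $p$ of completing phase $q$ satisfies $pL_q\le K$. If $q=0$, the expected charge is at most $KNp\le K$, and we are done.

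Let $q\ge1$. As $\eta$ agrees with $\theta$ on $F_{q-1}$, it is not a rival of order below $q$. So $C_r(\eta)=C_r(\theta)$ for $r<q-1$. If $C_{q-1}(\eta)=C_{q-1}(\theta)$ as well, then $|b_N(\theta)-b_N(\eta)|\le KL_q$, and

$$p\,|b_N(\theta)-b_N(\eta)|\le K.\tag{10}$$

If not, then $\eta\in A_q$. Completing phase $q$ requires $S(\eta)\ge L_q$, so $p\le1/L_{q-1}$. When $q=1$ the remaining cost is at most $KN$, and again we are done. When $q\ge2$ we have $|b_N(\theta)-b_N(\eta)|\le KL_{q-1}$, and (10) holds.

In both cases leading to (10), $C_0(\eta)=C_0(\theta)$. After phase $q$ only arms in $F_{q-1}$ are used, and these have the same laws and costs in the two states. Lemma 3 therefore bounds the expected cost after phase $q$ by $b_N(\theta)P_\eta(\text{commit})+K$. By (10) we may replace $b_N(\theta)$ with $b_N(\eta)$. □

PROOF OF THEOREM 1. Assume (S), and try the states in a fixed cyclic order until a trial commits. In state $\eta$ the expected number of trials is at most $2|\Theta|$, and exactly one trial commits. Summing the bound of Lemma 4 over trials gives an expected total cost of at most $b_N(\eta)+K$. This total, with the charge, bounds the cost of the first $N$ stages. Thus $R_N(\eta)\le b_N(\eta)+K$ for every $\eta$.

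Now take $h=k$ in the lower bound. For the procedure just described, $D$ is bounded. For Bayes procedures the left side of (6) is consequently bounded above, so $D$ is bounded for them too. In both cases Lemma 2 bounds every $D_\theta$ from below. This proves (i).

For (ii), let (S) fail at $\theta$ and $h$. There is a linear functional $f$ on $\mathbb R^{J_h}$ which vanishes on the $I_e$, $e\in F_h$, while $f(X_e)$ has positive variance for some $e\in F_h$. By minimality of $h$, $f(X_e)=0$ for arms of lower level.

Suppose that $D=o(\sqrt{L_h})$ along some sequence of horizons and procedures. Since $f(s)=0$,

$$\sum_{e\in F_h\setminus F_{h-1}}f(S_e(N_e))=-f(y)-\sum_{e\notin F_h}f(S_e(N_e)).$$

By Wald's identity and Lemma 2, the right side has absolute mean at most $KE_\theta Y=o(\sqrt{L_h})$. Lemma 2, with $\varepsilon$ arbitrarily small, also shows that $N_e/n_e\to1$ in probability for the arms on the left. By Kolmogorov's inequality, replacing $N_e$ with $\lfloor n_e\rfloor$ changes the left side by $o_P(\sqrt{L_h})$. The left side divided by $\sqrt{L_h}$ therefore has a nondegenerate normal limit, which is a contradiction.

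Hence $D\ge\sqrt{L_h}/K$ for all procedures and large $N$. The terms of $b_N$ beyond the $h$th are $O(\log L_h)$, so (ii) follows from (6). □

PROOF OF THEOREM 2. Discard the null set where two parameters are equal. The standing assumptions then hold. Fix $\theta$ and its best arm. For each other arm $e$, and each of its blocks $\pi$ not containing $\theta$, let $i_{e\pi}$ be the common value of $I_e$ on $\pi$.

The map from the parameters to the numbers $c(\theta,e)$ and $i_{e\pi}$ has a surjective derivative. Indeed, $c(\theta,e)$ has nonzero derivative in the parameter of $\theta$ at $e$. The parameter of $\pi$ affects only $i_{e\pi}$, and that derivative is the nonzero difference of two means. So null sets of $(c,i)$ pull back to null sets. There are finitely many possibilities for the sets $A_r,F_r,J_r$, and we may treat each separately.

The optimal face of (1) is bounded. If it is not a point, the cost vector is orthogonal to an edge of the feasible set. For fixed $i$ there are finitely many possible edge directions, whatever the right sides. Thus (U) holds almost everywhere.

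For (S), let $\mathcal V_e$ be the space of vectors on $J_r$ which are constant on the blocks of $e$ and zero on the block of $\theta$. It contains $X_e$ and $I_e$. We show by induction on $r$ that, almost everywhere,

$$\sum_{e\in F_r}\mathcal V_e=\operatorname{span}\{I_e:e\in F_r\}\quad\text{on }J_r.\tag{11}$$

This is trivial for $r=0$, with $J_0$ empty. We have $J_r\subset J_{r-1}\cup A_r$, and for $e\in F_{r-1}$ the vectors in $\mathcal V_e$ vanish on $A_r$. So by induction the $I_e$, $e\in F_{r-1}$, span $\mathcal V=\sum_{e\in F_{r-1}}\mathcal V_e$.

Let $F=F_r\setminus F_{r-1}$, which we may assume nonempty. Consider arrays $z=(z_{e\pi})$ with $e\in F$. Row $e$ of such an array defines a vector in $\mathcal V_e$. Let $\Lambda z$ be the sum of these vectors modulo $\mathcal V$. Let $\mathcal A$ be the affine space on which $\Lambda z$ is the class of the indicator of $A_r$. These objects depend only on the pattern and the chosen sets.

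Let $\nu_e>0$ be the coefficient of $L_r$ in $n_e$, for $e\in F$. The binding constraints give $(\nu_ei_{e\pi})\in\mathcal A$. Thus $(i_{e\pi})_{e\in F}$ is a value of the smooth map $(z,t)\mapsto(t_ez_{e\pi})$ on $\mathcal A\times(0,\infty)^F$. By Sard's theorem we may assume it is a regular value.

Surjectivity of the derivative at $z=(\nu_ei_{e\pi})$, $t_e=1/\nu_e$, says that $\ker\Lambda$ and the individual rows of $z$ together span all arrays. Applying $\Lambda$ shows that the $I_e$, $e\in F$, span $\sum_{e\in F}\mathcal V_e$ modulo $\mathcal V$. This is (11). □

PROOF OF THEOREM 3. States in $\Theta^*$ have no rivals. For any other $\theta$, the first program has the unique solution $n_e=L_1/I$, and its binding constraints are those of the $\eta(\theta,e)$. All arms are used, so there are no rivals of order 2, and Theorem 1 applies.

Let $B_n$ be the analogue of $B$ with horizon $n$. It is bounded, by (2). With nonnegative costs and finitely many actions, finite horizon values increase to the infinite horizon value, which is attained (Strauch, 1966). So $B_n\uparrow B<\infty$.

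For a pair $(\theta,e)$ put $x=\log(N\xi_\eta w/\xi_\theta)$ and

$$v(z)=\inf_\tau E_\theta[c\tau+e^{z-V_\tau}],$$

where $\tau\ge0$ ranges over possibly randomized stopping times. This is the power one test solved by Lorden (1977); see also Keener (1985). It is optimal to stop as soon as $V_n\ge z+\log(W/c)$. For a nonarithmetic walk, the excess $\zeta$ over a boundary tending to infinity satisfies $E_\theta\zeta\to\chi$ and $E_\theta e^{-\zeta}\to W/I$ (Siegmund, 1985, Chapter VIII). By Wald's identity,

$$v(z)=(c/I)\{z+\log(W/c)+\chi+1\}+o(1),\qquad z\to\infty.\tag{12}$$

It remains to prove that $\rho_N=B+\sum_{\theta,e}\xi_\theta v(x)+o(1)$.

*Lower bound.* We have $v(z)\le\min(e^z,K(1+z^+))$, and consequently

$$v(z)\le pe^z+K\log(1/p),\qquad 0<p\le1.\tag{13}$$

For $p\ge1/2$ this holds because $v(z)-pe^z$ is at most $(1-p)e^z$ and is negative for large $z$. For $p<1/2$, maximize $K(1+z^+)-pe^z$ over $z$.

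Take a Bayes procedure. Put $\nu=\lfloor\sqrt N\rfloor$ and $Q_f=\{N_f>N-\nu\}$. In any state $\theta'$ the cost is at least

$$\sum_ec(\theta',e)\min(N_e,\nu)+(N-2\nu)\sum_fc(\theta',f)1_{Q_f}.$$

The first sum is at least the cost of the first $\nu$ stages. In the second, insert $1=\sum_\theta p_\theta$, where $p$ is the final posterior distribution. Keep only the terms with $\theta'=\eta(\theta,e)$ and $f=\delta(\theta)$. Changing measure, and using $\rho_N=O(L_1)$ to replace $N-2\nu$ by $N$, we obtain

$$\rho_N+o(1)\ge B_\nu+\sum_{\theta,e}\xi_\theta E_\theta\big[c\tau+p_\theta e^{x-V_\tau}1_{Q_{\delta(\theta)}}\big],\qquad \tau=\min(N_e,\nu).$$

The sequences of the other arms act as independent randomization for $\tau$. Hence $E_\theta[c\tau+v(x-V_\tau)]\ge v(x)$.

The complement of $Q_{\delta(\theta)}$ has probability $O(L_1/\sqrt N)$ under $\theta$, and $E_\theta(V_\tau^-)^2\le2$. So its contribution to $E_\theta v(x-V_\tau)$ is $o(1)$. By Lemma 2 every $N_e$ tends to infinity in probability, so $p_\theta\to1$ in probability. Since $E_\theta(1/p_\theta)=1/\xi_\theta$, it follows that $E_\theta\log(1/p_\theta)\to0$. Now (13) gives the lower bound.

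*Upper bound.* Fix large constants $a$ and $M$, and let $\ell=\lceil L_1^{1/3}\rceil$. Use the following procedure.

1. Follow a procedure attaining $B$ for $M$ stages.
2. Visit the arms cyclically, starting with the last one used. A visit ends when, on its own observations, the log likelihood ratio of $t_m$ against some other value falls below $-a$. Go to step 3 if $\ell$ cycles are completed.
3. Use each arm $\ell$ times, and from these observations form the coordinatewise maximum likelihood estimate $\hat\theta$. Check that $\hat\theta\in\Theta\setminus\Theta^*$. Check also that $\lceil L_1^2\rceil$ fresh observations on $\delta(\hat\theta)$ give the same estimate for that arm.
4. For each $e\ne\delta(\hat\theta)$, continue the optimal test for the pair $(\hat\theta,e)$ with $z=x$, counting all earlier observations on $e$. Allow at most $L_1^4$ further observations for each test. Then commit to $\delta(\hat\theta)$.

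If a check fails or an allowance runs out, use each arm $\lceil L_1^2\rceil$ more times and commit to the arm estimated best from those data.

Let $\theta\in\Theta^*$. A visit to the best arm ends with probability at most $me^{-a}$, and other visits have mean length at most $Ka$. The probability $\varepsilon_M$ that stage $M$ uses an inferior arm tends to 0, because $B<\infty$. Step 2 therefore costs at most $Ka(e^{-a}+\varepsilon_M)$, and step 3 is reached with probability at most $2^{-\ell}$.

After step 2, at most $KL_1^4$ observations precede commitment, and an estimate based on $j$ observations errs with probability at most $Ke^{-j/K}$. So sampling after step 2 costs $o(1)$ for states in $\Theta^*$. In other states, the same is true of sampling after an incorrect estimate. When $\hat\theta$ is correct, an allowance runs out with probability $O(L_1^{-3})$, and the extra sampling again costs $o(1)$.

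Next consider wrong commitments. Those caused by an error in $\lceil L_1^2\rceil$ observations have probability $o(1/N)$. In the others, $\hat\theta=\theta$ for some $\theta\notin\Theta^*$ and the true state $\theta'$ is a rival of $\theta$. Let $e=\delta(\theta')$ and $\eta=\eta(\theta,e)$. The walk $V_n$ for $(\theta,e)$ must reach $L_1+O(1)$. There are three cases.

- If $\theta'_e>\eta_e$, the monotone likelihood ratio gives $E_{\theta'}e^{V_1}<1$. Then $E_{\theta'}e^{\kappa V_1}\le1$ for some $\kappa>1$, and the probability is $O(N^{-\kappa})$.
- If $\theta'_e=\eta_e$ but $\theta'\ne\eta$, the estimate of another coordinate must also be wrong. That estimate is independent of the sequence of arm $e$, so the probability is $O(N^{-1}e^{-\ell/K})$.
- If $\theta'=\eta$, a change of measure bounds the contribution to the Bayes risk by $\xi_\theta E_\theta[e^{x-V_{N_e}};\hat\theta=\theta,\ \text{commit in step 4}]$.

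Finally let $\theta\notin\Theta^*$, and let $\tau$ be the number of observations on $e\ne\delta(\theta)$ when $\hat\theta$ is formed. Visits have geometric tails under $\theta$, so $E_\theta\tau^2$ and $E_\theta V_\tau^2$ are $O(\ell^2)=o(L_1)$. The expected cost of arm $e$ under $\theta$, together with the term from the third case above, contributes at most

$$\xi_\theta E_\theta[c\tau+v(x-V_\tau)]+o(1)=\xi_\theta\{cx/I+E_\theta\varphi(x-V_\tau)\}+o(1),$$

where $\varphi(z)=v(z)-cz/I$. By (12), $\varphi$ converges at $+\infty$ and $|\varphi(z)|\le K(1+z^-)$. Also $x-V_\tau\to\infty$ in probability, and $E_\theta(x-V_\tau)^-\le E_\theta V_\tau^2/(4x)\to0$. The contribution is therefore at most $\xi_\theta v(x)+o(1)$.

Step 1 contributes at most $B$ over $\Theta^*$. Letting $N$, then $M$, then $a$ tend to infinity completes the proof. □

Now let the cost at stage $n$ be multiplied by $\beta^{n-1}$, with no horizon, and put $N=\lceil1/(1-\beta)\rceil$. The charge made for a commitment bounds its discounted cost. So the procedure of Theorem 1 has discounted risk at most $b_N(\theta)+K$ in each state.

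Conversely, as in Keener (1985), discounting is equivalent to an independent geometric horizon $Q$. The discounted Bayes risk is therefore at least $E\rho_Q$. For large $n$, each $L_r$ with $r\ge1$ is an increasing Lipschitz function of $\log n$. Together with Theorem 1 and $\rho_n\ge0$, this gives, for all $n\ge1$,

$$\rho_n\ge\sum_\theta\xi_\theta b_N(\theta)-K\log^+(N/n)-K .$$

Since $E\log^+(N/Q)$ is bounded, we have the following result.

**COROLLARY 1.** *Under* (U) *and* (S)*, the Bayes risk with discount factor $\beta$ is $\sum_\theta\xi_\theta b_N(\theta)+O(1)$ as $\beta\uparrow1$, where $N=\lceil1/(1-\beta)\rceil$.*
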